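# The Extrema Quadratic Variation is a Square Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** The extrema quadratic variation of Manikas and Papavasiliou adds up the squared increments of a sampled path between successive local extrema. It was introduced as a tractable substitute for the total 2-variation, which obeys no Burkholder–Davis–Gundy inequality. We show that the substitute does obey one. For martingales, its mean is at most $3+2\sqrt2$ times that of the quadratic variation, and this is sharp. With a larger constant, the inequality survives the addition of arbitrary square-summable noise, even noise that anticipates the future. If up to $m$ consecutive monotone runs may be merged, the best constant is asymptotic to $2\log\log m$. The last two facts come from a law of the iterated logarithm, uniform over all intervals, in which the iterated logarithm is taken of the ratio of length to oscillation of the observed path. We deduce moment bounds for multiscale data that are uniform in the scale separation and the sampling rate, and an endpoint variational inequality for ergodic averages.

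## 1. Introduction

Data that look diffusive on large scales are often far from diffusive on small ones. The slow variable of a fast/slow system may be differentiable, and high-frequency prices carry microstructure noise. In such cases the quadratic variation has to be computed on a subsample [PS, ZMA], and a good subsampling rate depends on unknown features of the model.

One response is to let the path choose the subsample. In [Pa], the author considers the total $p$-variation, a supremum over all partitions. For $p=2$ the supremum is attained on some subset of the local extrema. In [MP], the authors keep all the local extrema instead, and call the result the Extrema Quadratic Variation (ExtQV). They present this as a computational simplification, and study its mean when first the sampling step and then the scale separation tend to zero.

Letting the path choose is dangerous. Lépingle's inequality [Le] bounds the $p$-variation of a martingale only for $p>2$. Brownian motion has infinite 2-variation [Ta], and the largest sum of squared increments of a standardised random walk with $n$ steps is asymptotic to $2n\log\log n$ [Qi, LL]. The standard replacement at $p=2$ is the jump inequality [PX, Bo, MSZ], which controls increments of one size at a time and does not bound their sum over all sizes.

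In this paper we ask on which side of this divide the ExtQV lies. Is it comparable to the quadratic variation? Can observation errors, which move the extrema, bring the divergence back? How fast does the divergence return when extrema may be skipped?

We answer all three questions. Write $D_2$ for the quadratic variation, and $D_2^{(m)}$ for the largest sum of squared increments over partitions whose cells consist of at most $m$ monotone runs. Thus $D_2^{(1)}$ is the ExtQV. We prove that, for every square integrable martingale $M$, every random sequence $\xi$ and every $\delta>0$,
$$
\mathbb E\,D_2^{(m)}(M+\xi)\le \big((2+\delta)\log(e+\log m)+C_\delta\big)\,\mathbb E\,D_2(M)+C_\delta\,\mathbb E\sum_k\xi_k^2 . \tag{1.1}
$$
The number of observations does not appear, the constant $2$ is sharp, and $\xi$ need not be centred, independent or adapted. We know of no earlier bound of this kind, even for $m=1$. The closest result is that of [LL], which gives the constant $2$ for independent identically distributed steps, without noise, and with the number of steps in place of $m$. We do not study the bias of the estimator, and we use no theorem of [MP].

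Section 2 contains the definitions. Section 3 treats the noiseless case with $m=1$, where we find the best constant. Section 4 proves the pathwise inequality behind (1.1) and an $L_p$ version. Section 5 applies these to multiscale systems and to ergodic averages.

## 2. Setting

The slow variable in [MP] can be written as
$$
x^\epsilon_t=x_0+\epsilon\int_0^{t/\epsilon^2}f(y_s)\,ds,\qquad 0\le t\le1, \tag{2.1}
$$
with $y$ a stationary diffusion, and it is observed at the times $k/n$. By the Poisson equation it is a martingale plus a small stationary error. We therefore work with perturbations of general martingales.

Let $x=(x_0,\dots,x_n)$ be a real sequence. Put $D_2(x)=\sum_k(x_k-x_{k-1})^2$ and $|x|^2=\sum_kx_k^2$. For an interval $I=[a,b]$ with integer endpoints $a<b$, the symbol $\sum_I$ denotes a sum over $a<k\le b$. The oscillation, length and *tortuosity* of $x$ on $I$ are
$$
\operatorname{osc}_Ix=\max_Ix-\min_Ix,\qquad \ell_I(x)=\sum_I|x_k-x_{k-1}|,\qquad \kappa_I(x)=\frac{\ell_I(x)}{\operatorname{osc}_Ix}\ge1,
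$$
with $\kappa_I(x)=1$ if $x$ is constant on $I$. We omit the subscript when $I=[0,n]$. Adjacent cells of a partition share an endpoint.

**Definition 2.1.** $D_2^{(m)}(x)$ is the maximum of $\sum_{[a,b]\in\pi}(x_b-x_a)^2$ over the partitions $\pi$ of $[0,n]$ whose cells can each be divided into at most $m$ intervals on which $x$ is weakly monotone. We write $D_2^{\rm Ext}=D_2^{(1)}$, and $D_2^{\rm Total}$ for the maximum over all partitions.

Splitting a monotone run cannot increase the sum of squares. Hence $D_2^{\rm Ext}$ is the ExtQV of [MP] when no increment vanishes. In general it is the ExtQV after consecutive repeated values have been merged.

**Definition 2.2.** For $t\ge1$ let $L(t)=\log(e+\log t)$. We set
$$
F_I(x)=\frac{(\operatorname{osc}_Ix)^2}{L(\kappa_I(x))},\qquad \mathcal V(x)^2=\max_\pi\sum_{I\in\pi}F_I(x),
$$
where the maximum is over all partitions.

Note that $L(1)=1$ and $L(3t)\le2L(t)$. A cell made of $m$ monotone runs has tortuosity at most $m$, so
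$$
D_2(x)\le D_2^{\rm Ext}(x)\le D_2^{(m)}(x)\le L(m)\,\mathcal V(x)^2. \tag{2.2}
$$

Noise cannot be handled by a triangle inequality. If $\xi_k=(-1)^k/n$ and $z_k=k/n-\xi_k$, then
$$
D_2^{\rm Ext}(z)\le 9/n,\qquad |\xi|^2\le2/n,\qquad D_2^{\rm Ext}(z+\xi)=1.
$$
A tiny perturbation has erased all the interior extrema. We must show that the paths of a martingale do not allow this.

Throughout, $M$ is a real martingale for a filtration $(\mathcal F_k)_{0\le k\le n}$, and $\mathbb E_k$ is conditional expectation given $\mathcal F_k$. We put
$$
d_k=M_k-M_{k-1},\qquad v_k=\mathbb E_{k-1}d_k^2,\qquad \langle M\rangle_I=\sum_Iv_k .
$$
A random set $S\subset\{1,\dots,n\}$ is *adapted* if $\{k\in S\}\in\mathcal F_k$ for all $k$. The interval $[a,b]$ *avoids* $S$ if $(a,b]\cap S=\emptyset$. Constants $C$, $C_\delta$, $C_p$ depend only on their subscripts and may change from line to line.

## 3. A toy example

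We begin with a martingale observed without error, for instance the homogenized limit sampled at stopping times. An extremum is then recognised as soon as the path turns, and this allows an exact computation.

**Theorem 3.1.** *Every square integrable martingale satisfies*
$$
\mathbb E\,D_2^{\rm Ext}(M)\le(3+2\sqrt2)\,\mathbb E\,D_2(M).
$$
*No smaller constant works for all $n$ and $M$.*

We use Burkholder's method of special functions [Bu], in pathwise form as in [BS]. Let $r_k$ be the signed size of the current run. That is, $r_0=0$, and $r_k=r_{k-1}+d_k$ if $r_{k-1}d_k\ge0$, while $r_k=d_k$ otherwise. Expanding the squares gives
$$
D_2^{\rm Ext}(M)=\sum_{k=1}^n\big(d_k^2+2(r_{k-1}d_k)^+\big). \tag{3.1}
$$

**Lemma 3.2.** *With $c=1/\sqrt2$, for every $k$,*
$$
d_k^2+2(r_{k-1}d_k)^++c(r_k^2-r_{k-1}^2)\le(3+2\sqrt2)d_k^2+2(1+c)r_{k-1}d_k .
$$

*Proof.* If $r_{k-1}d_k\ge0$, the left side equals $(1+c)(d_k^2+2r_{k-1}d_k)$. Otherwise the right side minus the left side equals $(cr_{k-1}+(1+c)d_k)^2/c$, because $3+2\sqrt2=1+c+(1+c)^2/c$. ∎

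*Proof of Theorem 3.1.* Sum the lemma over $k$ and use $\mathbb E(r_{k-1}d_k)=0$. This gives the inequality.

For sharpness, take $0<\alpha<\sqrt2-1$ and define $\beta>0$ by $\alpha(2+\alpha+\beta)=1$. Let $d_1=\pm1$ with equal probabilities. For $k\ge2$, given the past, let $d_k=\beta r_{k-1}$ with probability $\alpha/(\alpha+\beta)$, and $d_k=-\alpha r_{k-1}$ otherwise. This defines a martingale, and
$$
\mathbb E_{k-1}r_k^2=\frac{\alpha(1+\beta)^2+\beta\alpha^2}{\alpha+\beta}\,r_{k-1}^2=r_{k-1}^2 .
$$
Hence $\mathbb E d_k^2=\alpha\beta$ and $\mathbb E(r_{k-1}d_k)^+=\alpha\beta/(\alpha+\beta)$ for $k\ge2$. By (3.1), the ratio $\mathbb ED_2^{\rm Ext}/\mathbb ED_2$ tends to $1+2/(\alpha+\beta)$ as $n\to\infty$. As $\alpha\uparrow\sqrt2-1$ we have $\beta\to0$, and this limit tends to $3+2\sqrt2$. ∎

For comparison, independent standard Gaussian steps give $\mathbb E|r_k|\to2\sqrt{2/\pi}$, so by (3.1) their limiting ratio is $1+4/\pi$.

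## 4. Main Result

With anticipating noise the current run is no longer adapted, and the argument of Section 3 is unavailable. We prove instead an inequality that holds simultaneously for all possible observed paths.

**Theorem 4.1.** *Let $\delta>0$ and let $M$ be a square integrable martingale. There are adapted random variables $Z_k\ge0$ with*
$$
\mathbb E\sum_{k=1}^nZ_k\le C_\delta\,\mathbb E\,D_2(M)
$$
*such that, almost surely, for every $x\in\mathbb R^{n+1}$ and every interval $I=[a,b]$,*
$$
(\operatorname{osc}_Ix)^2\le(2+\delta)\,\langle M\rangle_I\,L(\kappa_I(x))+\sum_IZ_k+C_\delta\sum_{k=a}^b(x_k-M_k)^2. \tag{4.1}
$$

**Corollary 4.2.** *Inequality (1.1) holds. Let $K_m$ be the least constant with $\mathbb ED_2^{(m)}(M)\le K_m\mathbb ED_2(M)$ for all $n$ and $M$. Then $K_1=3+2\sqrt2$, and $K_m\sim2\log\log m$ as $m\to\infty$. In particular, the constant $2$ in (4.1) cannot be lowered.*

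**Theorem 4.3.** *Let $1\le p<\infty$, let $M$ be a martingale, and let $U$ and $\xi$ be arbitrary random sequences. Then*
$$
\|\mathcal V(M+U+\xi)\|_p\le C_p\Big(\|D_2(M)^{1/2}\|_p+\|\ell(U)\|_p+\big\||\xi|\big\|_p\Big).
$$

By (2.2), the same bound holds for the square root of the ExtQV. In particular, $D_2^{\rm Ext}(M)^{1/2}$ and $D_2(M)^{1/2}$ have comparable $L_p$ norms for all $1\le p<\infty$.

As in [Ta, LL], the proof separates ordinary intervals from exceptional ones. We need two lemmas. The first marks the exceptional times, using the exponential supermartingale of [Fr] and the restarted cumulative sums of [Pg].

**Lemma 4.4.** *Let $0<c\le1$ and $A\ge2$, and let $\zeta_k$ be martingale differences with $|\zeta_k|\le c$. There is an adapted set $S$ with $\mathbb E\,\#S\le4e^{-A}\,\mathbb E\sum_k\zeta_k^2$ such that every interval $I$ avoiding $S$ satisfies*
$$
\Big|\sum_I\zeta_k\Big|\le A+\frac{1+c}2\sum_I\mathbb E_{k-1}\zeta_k^2 .
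$$

*Proof.* Put $w_k=\frac{1+c}2\mathbb E_{k-1}\zeta_k^2$. Since $e^z\le1+z+\frac{1+c}2z^2$ for $|z|\le c$, we have $\mathbb E_{k-1}e^{\zeta_k-w_k}\le1$.

Let $Y_0=0$ and $Y_k'=Y_{k-1}+\zeta_k-w_k$. Set $Y_k=Y'_k$ if $0<Y'_k<A$, and $Y_k=0$ otherwise. Let $S_+=\{k:Y'_k\ge A\}$. The nonnegative function $\chi(y)=e^y-1-y$ satisfies
$$
\chi(Y_k)+\chi(A)\mathbf 1_{\{k\in S_+\}}\le\chi(Y_k'),\qquad \mathbb E_{k-1}\chi(Y'_k)\le\chi(Y_{k-1})+w_k .
$$
As $\chi(A)\ge e^A/2$, summation gives $\mathbb E\,\#S_+\le2e^{-A}\mathbb E\sum_k\zeta_k^2$.

If $I=[a,b]$ avoids $S_+$, then $Y_k\ge Y'_k$ for $a<k\le b$, so $\sum_I(\zeta_k-w_k)\le Y_b-Y_a\le A$. Construct $S_-$ from $-\zeta$ in the same way and take $S=S_+\cup S_-$. ∎

From now on $0<\delta\le1/10$ and $\Lambda=\{(1+\delta)^j:j\in\mathbb Z\}$. Given $x$ and $I=[a,b]$, we write $\xi=x-M$ and $R_I=\sum_{k=a}^b\xi_k^2$.

The second lemma is the main step. It says that where a martingale stays close to a path of moderate length, its very small steps carry almost no variance. The proof averages over shifted subsamples, as in [ZMA], but with the square replaced by Huber's function, so that the average can be bounded by a length.

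**Lemma 4.5.** *For each integer $u\ge2$ there are adapted sets $T_{\lambda,u}$, $\lambda\in\Lambda$, not depending on $x$, with*
$$
\sum_{\lambda\in\Lambda}\lambda^2\,\mathbb E\,\#T_{\lambda,u}\le C_\delta\,u^6e^{-u}\,\mathbb ED_2(M) \tag{4.2}
$$
*and the following property. If $I$ avoids $T_{\lambda,u}$ and, for some $x$,*
$$
\sum_I(d_k^2+v_k)\le\lambda^2,\qquad R_I\le\lambda^2,\qquad\ell_I(x)\le u\lambda, \tag{4.3}
$$
*then*
$$
\sum_I\mathbb E_{k-1}\big[d_k^2\mathbf 1_{\{|d_k|\le\lambda u^{-4}\}}\big]\le\frac{36\lambda^2}{u}.
$$

*Proof.* Put $s=\lambda u^{-2}$, $\eta=\lambda u^{-4}$ and $q_k=d_k^2\mathbf 1_{\{|d_k|\le\eta\}}$. Let $\phi(y)=y^2$ for $|y|\le2s$, and $\phi(y)=4s|y|-4s^2$ otherwise. This function is convex and $C^1$, with
$$
\phi(y)\le\min(y^2,4s|y|),\qquad|\phi'(y)|=\min(2|y|,4s).
$$
The remainder $B(y,d)=\phi(y+d)-\phi(y)-\phi'(y)d$ is nonnegative. If $|y|\le s$, it equals $d^2$ for $|d|\le s$, so by convexity it is at least $\min(d^2,s^2)$ for all $d$.

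We first show that every window $[t,t+u]\subset[0,n]$ satisfies
$$
\sum_{k=t+1}^{t+u}\big(q_k+\phi'(M_{k-1}-M_t)\,d_k\big)\le\phi(M_{t+u}-M_t). \tag{4.4}
$$
By telescoping, this says that $\sum_k B(M_{k-1}-M_t,d_k)\ge\sum_k q_k$. If all steps in the window have $|d_k|\le s/u$, each remainder equals $d_k^2\ge q_k$. Otherwise consider the first step with $|d_k|>s/u$. There $|M_{k-1}-M_t|\le s$, so this single remainder is at least $s^2/u^2=u^2\eta^2\ge\sum_k q_k$. This proves (4.4).

Set $M_t=M_0$ for $t<0$, and define
$$
H_k=\frac1u\sum_{t=k-u}^{k-1}\phi'(M_{k-1}-M_t),\qquad G_k=q_k+H_kd_k\mathbf 1_{\{|d_k|\le\lambda\}}.
$$
Then $H_k$ is $\mathcal F_{k-1}$-measurable and $|H_k|\le4s$. With $\bar d_k=\min(|d_k|,\lambda)$, and since $2s\le\lambda$, we have
$$
|G_k|\le5s\,\bar d_k,\qquad |G_k|\le2\bar d_k\sum_{j=k-u+1}^k\bar d_j . \tag{4.5}
$$
By the first bound, $\zeta_k=(G_k-\mathbb E_{k-1}G_k)/(10s\lambda)$ satisfies $|\zeta_k|\le1$ and $\mathbb E_{k-1}\zeta_k^2\le v_k/(4\lambda^2)$. Let $T_{\lambda,u}$ be the set given by Lemma 4.4 with $c=1$ and $A=u$.

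The second bound in (4.5) and Cauchy–Schwarz give $\sum_kG_k^2\le4u^2\sum_k\bar d_k^{\,4}$. Therefore
$$
\lambda^2\,\mathbb E\,\#T_{\lambda,u}\le u^6e^{-u}\,\mathbb E\sum_k\lambda^{-2}\min(|d_k|,\lambda)^4 .
$$
Summing two geometric series gives $\sum_{\lambda\in\Lambda}\lambda^{-2}\min(|d|,\lambda)^4\le C_\delta d^2$, and (4.2) follows.

Now assume (4.3), so that $|d_k|\le\lambda$ for $a<k\le b$. Sum (4.4) over $a\le t\le b-u$, a range that may be empty, and divide by $u$. All but at most $2u$ indices $k\in(a,b]$ occur in $u$ of these windows, and each of those contributes exactly $G_k$. The contribution of any other index differs from $G_k$ by at most $\eta^2+4s\lambda\le5s\lambda$. Convexity gives $\phi(y+z)\le4s|y|+2z^2$, which we apply to the increments of $M=x-\xi$. We obtain
$$
\begin{aligned}
\sum_IG_k&\le10us\lambda+\frac1u\sum_{t=a}^{b-u}\Big(4s|x_{t+u}-x_t|+2(\xi_{t+u}-\xi_t)^2\Big)\\
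&\le10us\lambda+4s\,\ell_I(x)+\frac{8R_I}u\le\frac{22\lambda^2}u .
\end{aligned}
$$
If $I$ avoids $T_{\lambda,u}$, then also
$$
\sum_I(\mathbb E_{k-1}G_k-G_k)\le10s\lambda\Big(u+\frac14\Big)\le\frac{12\lambda^2}u .
$$
Finally, since $\mathbb E_{k-1}d_k=0$,
$$
\mathbb E_{k-1}q_k-\mathbb E_{k-1}G_k=H_k\,\mathbb E_{k-1}\big[d_k\mathbf 1_{\{|d_k|>\lambda\}}\big]\le\frac{4sv_k}\lambda .
$$
The sum of these terms over $I$ is at most $4s\lambda\le2\lambda^2/u$. Adding the three estimates proves the lemma. ∎

*Proof of Theorem 4.1.* At each scale $\lambda\in\Lambda$ we sort the steps of $M$ into bands according to their size. One band will produce the constant $2$, and the others will be negligible.

**Step 1: a single band.** For $0<\alpha<\beta\le\infty$, let $M^{\alpha,\beta}$ be the martingale started at zero with increments
$$
d_k\mathbf 1_{\{\alpha\lambda<|d_k|\le\beta\lambda\}}-\mathbb E_{k-1}\big[d_k\mathbf 1_{\{\alpha\lambda<|d_k|\le\beta\lambda\}}\big].
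$$
Put $P_I(\beta)=\lambda^{-2}\sum_I\mathbb E_{k-1}[d_k^2\mathbf 1_{\{|d_k|\le\beta\lambda\}}]$.

Suppose that $\theta>0$, $2\theta\beta\le\delta$ and $A\ge2$. Apply Lemma 4.4 with $c=\delta$ to the increments of $\theta M^{\alpha,\beta}/\lambda$, and call the resulting set $S_\lambda(\alpha,\beta,\theta,A)$. If $I$ avoids it, so do all subintervals of $I$, and thus
$$
\operatorname{osc}_IM^{\alpha,\beta}\le\lambda\Big(\frac A\theta+\frac{1+\delta}2\,\theta P_I(\beta)\Big). \tag{4.6}
$$
A given value $|d_k|$ lies in $(\alpha\lambda,\beta\lambda]$ for at most $C_\delta(1+\log(\beta/\alpha))$ scales $\lambda\in\Lambda$. Hence
$$
\sum_{\lambda\in\Lambda}\lambda^2\,\mathbb E\,\#S_\lambda(\alpha,\beta,\theta,A)\le C_\delta\,\theta^2e^{-A}\Big(1+\log\frac\beta\alpha\Big)\,\mathbb ED_2(M). \tag{4.7}
$$

**Step 2: the choice of bands.** Let $u_h=\lceil\exp(e^h)\rceil$. Choose an integer $h_0=h_0(\delta)\ge2$ such that $2h^32^{-h}\le\delta$ and $36/u_h\le2^{-h/2}$ for all $h\ge h_0$, and
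$$
\sum_{h\ge h_0}\big(2h^{-2}+h^32^{-h/2}\big)\le\delta. \tag{4.8}
$$
Put $g_0=2^{h_0}$ and $j(g)=\lceil2\log_2g\rceil$. We use three families of parameters, indexed by integers.

| family | index | $\alpha$ | $\beta$ | $\theta$ | $A$ |
|---|---|---|---|---|---|
| upper | $h\ge h_0$ | $2^{-h-1}$ | $2^{-h}$ | $h^3$ | $2h$ |
| central | $g\ge g_0$ | $u_g^{-4}$ | $2^{-j(g)}$ | $2g$ | $(1+\delta)g$ |
| lower | $h\ge h_0$ | $u_{h+1}^{-4}$ | $u_h^{-4}$ | $h^3$ | $2h$ |

Each row satisfies $2\theta\beta\le\delta$. The corresponding coefficients in (4.7) are at most $C_\delta h^6e^{-2h}$, $C_\delta g^2e^{-\delta g}$ and $C_\delta h^6e^{-h}$, all of which are summable.

Let $S_\lambda$ be the union of all these sets and of the sets $T_{\lambda,u_h}$, $h\ge h_0$. With $K=2^{h_0}/\delta^2$, define
$$
Z_k'=K(d_k^2+v_k)+\sum_{\lambda\in\Lambda}\lambda^2\mathbf 1_{\{k\in S_\lambda\}}.
$$
By (4.2) and (4.7), $\mathbb E\sum_kZ'_k\le C_\delta\mathbb ED_2(M)$. The construction uses countably many conditional expectations, none involving $x$. The rest of the argument is therefore valid outside a single null set.

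**Step 3: a bound at scale $\lambda$.** Let $\lambda\in\Lambda$ and $g\ge g_0$. We claim that the conditions
$$
\ell_I(x)\le u_g\lambda,\qquad2g\langle M\rangle_I\le\lambda^2,\qquad\sum_IZ'_k+KR_I<\lambda^2 \tag{4.9}
$$
together imply $\operatorname{osc}_Ix\le(1+5\delta)\lambda$.

By the third condition, $I$ avoids $S_\lambda$. By conditional dominated convergence,
$$
x=M_0+\xi+M^{2^{-h_0},\infty}+\sum_{h_0\le h<j(g)}M^{2^{-h-1},2^{-h}}+M^{u_g^{-4},2^{-j(g)}}+\sum_{h\ge g}M^{u_{h+1}^{-4},u_h^{-4}}.
$$
We bound the oscillation on $I$ of each nonconstant term.

- The noise contributes at most $(2R_I)^{1/2}\le\delta\lambda$.
- The martingale $M^{2^{-h_0},\infty}$ has length at most $2^{h_0}\lambda^{-1}\sum_I(d_k^2+v_k)\le\delta\lambda$ on $I$.
- For an upper band with $h<j(g)$, we have $P_I(2^{-h})\le1/(2g)\le2^{-h/2}$. By (4.6) and (4.8), these bands contribute at most $\delta\lambda$ in total.
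- For the central band, (4.6) and $P_I\le1/(2g)$ give at most $(1+\delta)\lambda$.
- For a lower band with $h\ge g$, condition (4.3) holds with $u=u_h$. Lemma 4.5 gives $P_I(u_h^{-4})\le36/u_h\le2^{-h/2}$. These bands too contribute at most $\delta\lambda$ in total.

This proves the claim.

**Step 4: conclusion.** We may assume $\operatorname{osc}_Ix>0$. Put $\rho=(1+\delta)(1+5\delta)\le2$, and choose $\lambda\in\Lambda$ with
$$
(1+5\delta)\lambda<\operatorname{osc}_Ix\le\rho\lambda .
$$
Take $g=g_0+\lceil L(\kappa_I(x))\rceil$. Then $u_g\ge e^e\kappa_I(x)$, so $\ell_I(x)\le2\kappa_I(x)\lambda\le u_g\lambda$. By Step 3, one of the other two conditions in (4.9) fails. Consequently
$$
(\operatorname{osc}_Ix)^2\le\rho^2\lambda^2\le\rho^2\Big(2g\langle M\rangle_I+\sum_IZ'_k+KR_I\Big).
$$
With $Z_k=4Z_k'+8(g_0+1)v_k$, this is (4.1) with $2\rho^2$ in place of $2+\delta$. Since $\rho\to1$ as $\delta\to0$, the theorem follows. ∎

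*Proof of Corollary 4.2.* Sum (4.1) over a partition attaining $D_2^{(m)}(M+\xi)$. Each cell has tortuosity at most $m$, and each index lies in at most two cells. Taking expectations gives (1.1), and hence $\limsup K_m/\log\log m\le2$.

For the simple random walk with $m$ steps, $D_2^{(m)}=D_2^{\rm Total}$ and $D_2=m$. By [LL, Theorem 2], $D_2^{\rm Total}/(2m\log\log m)\to1$ in probability. Fatou's lemma gives $\liminf K_m/\log\log m\ge2$. The value of $K_1$ is Theorem 3.1. ∎

*Proof of Theorem 4.3.* We first remove $U$ by showing that, for any two sequences,
$$
\mathcal V(x+U)^2\le8\,\mathcal V(x)^2+4\,\ell(U)^2. \tag{4.10}
$$
If $\ell_I(U)\ge\frac12\operatorname{osc}_I(x+U)$, then $F_I(x+U)\le4\ell_I(U)^2$. Otherwise $\operatorname{osc}_Ix\ge\frac12\operatorname{osc}_I(x+U)$ and $\kappa_I(x)\le3\kappa_I(x+U)$, so $F_I(x+U)\le8F_I(x)$. Summing over a partition gives (4.10).

Next we remove $\xi$. Assume $M_0=0$ and write $M^*=\max_k|M_k|$. Let $\Gamma\ge4$ be a constant admissible as $C_\delta$ in Theorem 4.1 for $\delta=1$, and put
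$$
\psi_I=\sup_{z\in\mathbb R^{n+1}}\Big(F_I(M+z)-\Gamma\sum_{k=a}^bz_k^2\Big).
$$
This is a lower semicontinuous function of $d_{a+1},\dots,d_b$. Since $(\operatorname{osc}_Iz)^2\le2\sum_{k=a}^bz_k^2$, we have $0\le\psi_I\le2(\operatorname{osc}_IM)^2$.

Let $\Psi_{j,k}$ be the maximum of $\sum_{I\in\pi}\psi_I$ over partitions of $[j,k]$, with $\Psi_{k,k}=0$. Then $(\Psi_{0,k})$ is adapted and nondecreasing, and
$$
\mathcal V(M+\xi)^2\le\Psi_{0,n}+2\Gamma|\xi|^2,\qquad\mathbb E\Psi_{0,n}\le C\,\mathbb E\langle M\rangle_{[0,n]}. \tag{4.11}
$$
The second inequality is trivial if its right side is infinite. Otherwise it follows on dividing (4.1) by $L(\kappa_I(x))\ge1$.

We use three classical facts. In the first two, $X$ is adapted and nondecreasing with $X_0=0$.

- *Garsia–Neveu* [LLP]. If $Y\ge0$ and $\mathbb E_k(X_n-X_{k-1})\le\mathbb E_kY$ for all $k$, then $\|X_n\|_q\le q\|Y\|_q$ for $q\ge1$.
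- *Lenglart* [LLP]. If $Y$ is predictable and nondecreasing, $Y_0=0$, and $\mathbb EX_\tau\le\mathbb EY_\tau$ for all stopping times $\tau\le n$, then $\mathbb EX_n^q\le C_q\mathbb EY_n^q$ for $0<q<1$.
- *Davis decomposition* [Da; We, Chapter 2]. For $1\le p<2$, $M$ is a sum of martingales $M'+M''$ with $\|\langle M'\rangle_{[0,n]}^{1/2}\|_p+\|\ell(M'')\|_p\le C_p\|D_2(M)^{1/2}\|_p$.

Let $p\ge2$. Exactly one cell of a partition contains $[k-1,k]$, so
$$
\Psi_{0,n}-\Psi_{0,k-1}\le\Psi_{k,n}+8(M^*)^2 .
$$
Applying (4.11) to the martingales $\mathbf 1_E(M_j-M_k)$, $j\ge k$, for $E\in\mathcal F_k$, gives $\mathbb E_k\Psi_{k,n}\le C\,\mathbb E_k(M_n-M_k)^2$. Thus the Garsia–Neveu lemma applies with $Y=C(M^*)^2$. Together with the Burkholder–Davis–Gundy inequality, it yields $\|\Psi_{0,n}^{1/2}\|_p\le C_p\|D_2(M)^{1/2}\|_p$. Now (4.10) and (4.11) give the result.

Let $1\le p<2$, and form $\Psi$ from $M'$. Applying (4.11) to the stopped martingale gives $\mathbb E\Psi_{0,\tau}\le C\,\mathbb E\langle M'\rangle_{[0,\tau]}$. Lenglart's inequality gives $\|\Psi_{0,n}^{1/2}\|_p\le C_p\|\langle M'\rangle_{[0,n]}^{1/2}\|_p$. We conclude by (4.11) for $M'$ and (4.10) with $U+M''$ in place of $U$. ∎

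## 5. Examples

Both examples resemble a martingale only along a coarse grid. The following lemma adapts the usual splitting into long and short variations [JKRW]. For a continuous function of locally bounded variation, we define $\mathcal V$ as before, using real compact intervals, total variation for $\ell_I$, and a supremum over finite families of non-overlapping intervals.

**Lemma 5.1.** *Let $x$ be a sequence, or a continuous function of bounded variation, on $[t_0,t_J]$. Let $\tilde x$ be its restriction to the points $t_0<\dots<t_J$. Then*
$$
\mathcal V(x)^2\le8\,\mathcal V(\tilde x)^2+16\sum_{i=1}^JD_2^{\rm Total}\big(x|_{[t_{i-1},t_i]}\big).
$$

*Proof.* For a cell $I$, let $\tilde I$ be the set of grid points in $I$, and let $c_I$ be the largest oscillation of $x$ on a set $I\cap[t_{i-1},t_i]$. Then $\operatorname{osc}_Ix\le\operatorname{osc}_{\tilde I}\tilde x+2c_I$, where the empty set has oscillation zero.

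If $c_I\ge\frac14\operatorname{osc}_Ix$, then $F_I(x)\le16c_I^2$. Otherwise $\operatorname{osc}_{\tilde I}\tilde x\ge\frac12\operatorname{osc}_Ix$ and $\kappa_{\tilde I}(\tilde x)\le2\kappa_I(x)$, so $F_I(x)\le8F_{\tilde I}(\tilde x)$. Now sum over the cells. ∎

**Example 5.2 (multiscale data).** Consider (2.1) with $y$ stationary. Assume that there is a function $\Phi$ for which
$$
N_t=\Phi(y_t)-\Phi(y_0)+\int_0^tf(y_s)\,ds
$$
is a martingale, as happens when $\Phi$ solves the Poisson equation for $f$. Assume also that $B=\|f(y_0)\|_p+\|\Phi(y_0)\|_p$ is finite for some $p\ge2$. Reversibility is not needed. Let the data be $z_k=x^\epsilon_{k/n}+\xi_k$, with $\xi$ arbitrary. Then, *for all $0<\epsilon\le1$ and all $n$ and $m$,*
$$
\big\|D_2^{(m)}(z)^{1/2}\big\|_p\le C_p\,L(m)^{1/2}\Big(B+\big\||\xi|\big\|_p\Big). \tag{5.1}
$$

To prove this, let $q=\lceil n\epsilon^2\rceil$ and take the grid formed by $n$ and the multiples of $q$ in $[0,n]$. It has $J\le2\epsilon^{-2}$ blocks. On this grid, up to a term not depending on $k$,
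$$
z_k=\epsilon N_{k/(n\epsilon^2)}-\epsilon\Phi(y_{k/(n\epsilon^2)})+\xi_k .
$$
By Minkowski's inequality, the Euclidean norm of the second term has $L_p$ norm at most $\epsilon(J+1)^{1/2}B\le2B$. Burkholder's inequality over unit time steps gives $\|\epsilon N_{1/\epsilon^2}\|_p\le C_pB$. A second use of it bounds $D_2^{1/2}$ of the first term by $C_pB$ in $L_p$. Theorem 4.3 now gives $\|\mathcal V(\tilde z)\|_p\le C_p(B+\||\xi|\|_p)$.

If $q=1$, then $\tilde z=z$. If $q\ge2$, then $q\le2n\epsilon^2$, so the length of $x^\epsilon$ on one block has $L_p$ norm at most $2\epsilon B$. The values of $D_2^{\rm Total}(\xi)$ on the blocks add up to at most $8|\xi|^2$. Since $(D_2^{\rm Total})^{1/2}$ is a seminorm bounded by the length, Lemma 5.1 extends the bound to $\mathcal V(z)$. In both cases (5.1) follows from (2.2).

The total 2-variation behaves differently. Suppose that $\xi=0$ and that $x^\epsilon$ converges weakly in $C[0,1]$ to a nondegenerate Brownian motion. The linear interpolations of the data have the same limit as $\epsilon\to0$ and $n\to\infty$, and interpolation does not change $D_2^{\rm Total}$. This functional is lower semicontinuous on $C[0,1]$ and almost surely infinite for Brownian motion [Ta]. Hence $D_2^{\rm Total}(z)\to\infty$ in probability. The simplification made in [MP] therefore replaces a divergent statistic by one whose moments are bounded as in (5.1), in every sampling regime.

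**Example 5.3 (ergodic averages).** Let $(T_s)_{s\in\mathbb R^d}$ be a measurable, measure-preserving action on a probability space. Let $\mathcal A_tf(\omega)$ be the mean of $f(T_s\omega)$ over the ball $|s|\le t$. For almost every $\omega$, this is a locally absolutely continuous function of $t>0$. Its $r$-variation is bounded on $L_p$ for $r>2$ [Bo, JKRW, KZ], and this fails for $r=2$ [AJS]. Nevertheless, *for $1<p<\infty$,*
$$
\big\|\mathcal V(t\mapsto\mathcal A_tf)\big\|_p\le C_{p,d}\|f\|_p. \tag{5.2}
$$
In particular, the squared increments of $t\mapsto\mathcal A_tf(\omega)$ over its intervals of monotonicity have a finite sum almost surely, and this sum is integrable when $f\in L_2$.

Consider first the translations of $\mathbb R^d$. Let $Q_k$ be conditional expectation on the dyadic cubes of side $2^k$. By the unweighted case of [KZ, Theorem 1.4], which builds on [JKRW], the operator $\mathcal S$ given by
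$$
(\mathcal Sf)^2=\sum_{k\in\mathbb Z}\Big(|\mathcal A_{2^k}f-Q_kf|^2+D_2^{\rm Total}\big(\mathcal A_tf:2^k\le t\le2^{k+1}\big)\Big)
$$
is bounded on $L_p(\mathbb R^d)$.

Restrict $t$ to $[2^{-N},2^N]$. On each dyadic cube of side $2^N$, the sequence $Q_Nf,\dots,Q_{-N}f$ is a martingale. The sequence $\mathcal A_{2^k}f$ differs from it by a noise of Euclidean norm at most $\mathcal Sf$. This noise is not adapted, so the freedom allowed in Theorem 4.3 is needed here. Since $\mathcal V$ is invariant under reversal of order, we may apply that theorem and Burkholder's inequality on each cube. Summing $p$-th powers and using Lemma 5.1 gives (5.2) on $\mathbb R^d$ for this range of $t$, uniformly in $N$.

For a general action we use Calderón's transference argument. Apply the bound to $s\mapsto f(T_s\omega)\mathbf 1_{\{|s|\le R+2^N\}}$, and keep only $|s|\le R$ on the left side. Integrate the $p$-th power over $\omega$, divide by the volume of the ball of radius $R$, and let $R\to\infty$. Monotone convergence as $N\to\infty$ completes the proof of (5.2).
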